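# Structural Stabilizability of Undirected Networks with Nonreciprocal Weights and Signed Node Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural stabilizability of undirected networks has been studied under *reciprocity*, meaning that each link has the same weight in both directions. We ask how large the stabilizable subspace can be without this constraint, and how much of the difference the nodes can recover by rescaling their own dynamics. First, we give an exact formula, computable in polynomial time. A connected component that no input reaches contributes one dimension for each $k\ge1$ such that disjoint cycles cover exactly $k$ of its vertices. We also determine all inertias allowed by a connected undirected zero pattern. Then, we fix symmetric weights and let each node multiply its dynamics by a nonzero gain of unrestricted magnitude. For almost every choice of weights, each negative gain allowed adds exactly one stabilizable dimension, until the value of the formula is reached. These results rest on a combinatorial theorem: in a connected undirected graph, one nested chain of vertex sets realizes every size that disjoint cycles can cover.

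## I. Introduction

The topology of a networked system is usually known better than its weights, and structural analysis asks what the topology alone implies. For stabilizability, this question was raised in [1] for undirected networks with symmetric state matrices. That work characterizes structural stabilizability and introduces the maximum dimension of the stabilizable subspace as a measure of resilience. On the part of the network that no input reaches, this dimension is bounded below using disjoint cycles and above using independent sets. In the absence of self-loops, determining it amounts to optimizing the inertia bound of a graph, which can be far from the independence number [2].

The model in [1] combines two assumptions: links work in both directions, and the two directions carry equal weights. The second is easy to break. If each node multiplies its own dynamics by a scalar gain, as is done in formation control [3], the topology is unchanged but the state matrix is in general no longer symmetric. Positive gains do not alter the number of stable eigenvalues, whereas negative ones may. It is therefore natural to ask how many stabilizable dimensions are available without reciprocity, and how many nodes must reverse their sign to obtain them.

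Earlier work on related questions concerns the case where *all* eigenvalues are to be stable. A matrix with nonzero leading principal minors can be made Hurwitz by diagonal gains [4], [5]. In [6], it is shown that a zero pattern allows a Hurwitz matrix only if disjoint cycles can cover every number of vertices, and that nested covers of all sizes suffice. Both converses fail for directed patterns [7]. The closest result to ours is that of Kirkoryan and Belabbas [8] (see also [9, Theorem 2.2]). They show that the two conditions coincide for connected undirected patterns, and hold exactly when there is a self-loop and a cycle cover of all vertices. However, this does not say how many eigenvalues can be stable when the conditions fail, as they do in every network without self-loops. Inertias have also been studied for patterns that allow all of them [10] and for sign patterns that allow only one [11]. To our knowledge, neither the inertias of a general undirected zero pattern nor the effect of a limited number of negative gains on the stabilizable subspace has been determined.

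This paper makes four contributions. First, we prove that the sizes of cycle covers in a connected undirected graph are all realized by one nested chain. Second, we deduce all inertias of such a pattern and a formula for the maximum stabilizable dimension without reciprocity. Third, for almost every symmetric realization, we find the exact trade-off between negative gains and stabilizable dimensions. Finally, we compute the formula and the chain in polynomial time. We do not compute the reciprocal maximum of [1] itself, but we show that its distance from our formula is a minimum number of sign reversals.

Section II states the problems and Section III collects notation. Sections IV and V contain the results, which are proved in the Appendix. Section VI gives examples and Section VII concludes.

## II. Problem Formulations

Consider the system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .$$
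Its *stabilizable subspace* is the set of initial states that some input drives asymptotically to zero. We denote its dimension by $s(A,B)$.

**Definition 1 (Realizations).** Let $\bar A\in\{0,\star\}^{n\times n}$ with $\bar A=\bar A^\top$, and let $\bar B\in\{0,\star\}^{n\times m}$. A *realization* of $(\bar A,\bar B)$ is a pair $(A,B)$ obtained by replacing the $\star$-entries with arbitrary real numbers, zero included. It is *symmetric* if $A=A^\top$.

### A. Analysis Without Reciprocity

As in [1], $\text{m-dim}(\bar A,\bar B)$ is the maximum of $s(A,B)$ over symmetric realizations.

**Problem 1.** Find $\text{nr-dim}(\bar A,\bar B)$, the maximum of $s(A,B)$ over all realizations.

### B. Recovery by Sign Reversal

Suppose now that the weights are symmetric and fixed, and that no actuator can be added. Node $v$ may multiply its right-hand side by a gain $D_{vv}\ne0$, which gives $\dot x=D(Ax+Bu)$. We call the node *reversed* if $D_{vv}<0$.

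**Problem 2 (Optimal Sign-Reversal Problem).** Given a symmetric realization $(A,B)$ and an integer $r\ge0$, find
$$s_r(A,B)=\max_D\ s(DA,DB),$$
where $D$ ranges over nonsingular real diagonal matrices with at most $r$ negative entries.

## III. Preliminaries

### A. Structural System Theory

We write $n_-(M)$ and $n_+(M)$ for the numbers of eigenvalues of $M$ with negative and positive real part, counted with multiplicity. The principal submatrix on $X$ is $M[X]$, its Schur complement is $M/M[X]$, and $\det M[\emptyset]=1$. A property holds for *almost every* symmetric realization if it holds outside a proper algebraic variety of parameters.

Listing the input-reachable states first, every realization has the form
$$A=\begin{bmatrix}A_{11}&0\\0&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix}.$$
Let $\rho$ be the term rank of $[\bar A_{11},\bar B_1]$, that is, the largest number of $\star$-entries in distinct rows and columns.

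The stabilizable subspace is the sum of the controllable subspace and the stable subspace of $A$ [12]. Both lie in the range of $[A,B]$. Hence every realization satisfies
$$s(A,B)=s(A_{11},B_1)+n_-(A_{22})\le\rho+n_-(A_{22}).\tag{1}$$
By [1, Lemma 4], the controllable subspace of almost every symmetric realization of $(\bar A_{11},\bar B_1)$ has dimension $\rho$. For these realizations, equality holds in (1), whatever $A_{22}$ is.

### B. Graph Theory

A symmetric pattern is an undirected graph $G=(V,E)$, with a self-loop for each diagonal $\star$. A *realization of $G$* is a realization of this pattern. We write $N(S)$ for the set of neighbors of $S$, where a vertex with a self-loop is its own neighbor. We abbreviate $X\cup\{v\}$ and $X\setminus\{v\}$ by $X+v$ and $X-v$. A self-loop counts as an odd cycle of length one.

**Definition 2 (Coverable Sets).** A *cover* of $X\subseteq V$ is a permutation $\pi$ of $X$ with $\pi(v)\in N(v)$ for all $v\in X$. If one exists, $X$ is *coverable*. We set
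$$K(G)=\{|X|:X\text{ is coverable}\},\qquad \kappa(G)=|K(G)|-1 .$$

Thus a cover partitions $X$ into cycles, with an edge serving as a cycle of length two. The empty set is coverable, so $\kappa(G)$ counts the positive sizes. We denote the term rank of $G$ by $t$. If $G$ is not bipartite, $g$ denotes the length of a shortest odd cycle and $\lambda$ the largest odd element of $K(G)$.

## IV. Analysis of Nonreciprocal Networks

By (1), Problem 1 reduces to counting stable eigenvalues on each unreachable component. Section IV-A describes the coverable sets of a component, and Section IV-B converts this description into eigenvalue counts.

### A. A Chain Through All Sizes

**Theorem 1.** *Let $G$ be connected, and let $\kappa=\kappa(G)$. There are coverable sets*
$$\emptyset=X_0\subset X_1\subset\dots\subset X_\kappa$$
*whose sizes are exactly the elements of $K(G)$. If $G$ is bipartite, then $K(G)=\{0,2,\dots,t\}$ and $\kappa=t/2$. Otherwise,*
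$$K(G)=\{0,2,\dots,2\lfloor t/2\rfloor\}\cup\{g,g+2,\dots,\lambda\},$$
$$\kappa=\Big\lfloor \frac t2\Big\rfloor+\frac{\lambda-g}{2}+1 .\tag{2}$$

**Remark 1.** The case $g=1$, $t=|V|$ is due to [8]. In general, the chain must pass through both a shortest odd cycle and a largest odd coverable set, although the covers of that set may not use the cycle. The chain cannot be grown greedily. In the path $u,v,a,b$ with a self-loop at $v$, every size occurs, but $\{v\}\subset\{u,v\}$ does not extend to a coverable set of size three.

### B. Inertias and the Maximum Stabilizable Dimension

For $d\in K(G)$, let $\sigma(d)$ be the number of $j\le d$ such that $j-1$ and $j$ both lie in $K(G)$. This is the number of one-vertex steps that the chain takes up to size $d$. All other steps add two vertices, so $\sigma(t)=2\kappa-t$. By Theorem 1, $\sigma=0$ for a connected bipartite graph, and for any other connected graph
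$$\sigma(d)=\max\{0,\ \min\{d,\lambda+1\}-g+1\}.\tag{3}$$

Missing sizes force coefficients of the characteristic polynomial to vanish. The winding argument behind the Routh–Hurwitz criterion then limits the imbalance of the spectrum.

**Lemma 1.** *Let $M$ be a realization of a connected graph $G$, with $a=n_-(M)$ and $b=n_+(M)$. Then $a+b\in K(G)$ and $|a-b|\le\sigma(a+b)$.*

For the converse, fix a chain as in Theorem 1 and put $Y_j=X_j\setminus X_{j-1}$. Call a symmetric realization $A$ of $G$ *regular* if $\det A[X_j]\neq0$ for all $j$. Its *pivots* are the nonsingular matrices $P_j=A[X_j]/A[X_{j-1}]$. Given signs $\delta_j\in\{\pm1\}$ and $\varepsilon>0$, define
$$D_{vv}=\delta_j\varepsilon^j\quad(v\in Y_j),\qquad D_{vv}=\varepsilon^{\kappa+1}\quad(v\notin X_\kappa).\tag{4}$$
The next lemma is a block version of the time-scale separation in [4], [5].

**Lemma 2.** *Almost every symmetric realization of a connected graph is regular. If $A$ is regular, each $2\times2$ pivot has one positive and one negative eigenvalue. Moreover, for all sufficiently small $\varepsilon>0$ and all $\ell\le\kappa$,*
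$$n_\pm(DA)=\sum_{j\le\kappa}n_\pm(\delta_jP_j),\qquad n_\pm\big((DA)[X_\ell]\big)=\sum_{j\le \ell}n_\pm(\delta_jP_j).$$

Hence each two-vertex step gives one stable and one unstable eigenvalue, and each one-vertex step gives an eigenvalue whose sign we can choose. This matches Lemma 1.

**Theorem 2.** *Let $G$ be connected and let $a,b\ge0$ be integers. There is a realization $M$ of $G$, not necessarily symmetric, with $n_-(M)=a$ and $n_+(M)=b$ if and only if*
$$a+b\in K(G)\quad\text{and}\quad|a-b|\le\sigma(a+b).$$
*In particular, the maximum of $n_-(M)$ is $\kappa(G)$.*

Equivalently, the maximum number of stable eigenvalues is the number of non-leading coefficients of the characteristic polynomial that do not vanish identically on the pattern. We can now solve Problem 1.

**Theorem 3.** *Let $G_1,\dots,G_c$ be the connected components of the graph of $\bar A_{22}$. Then*
$$\text{nr-dim}(\bar A,\bar B)=\rho+\sum_{i=1}^c\kappa(G_i).$$

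## V. Optimal Sign-Reversal Problem

We show in Theorem 4 that node gains suffice to reach the value in Theorem 3, and we determine how many must be negative. Theorem 5 addresses computation.

### A. Solution to Problem 2

The following bound is a standard fact of indefinite linear algebra [13]. A short proof is included in the Appendix.

**Lemma 3.** *If $A$ is real symmetric and $D$ is a nonsingular real diagonal matrix with at most $r$ negative entries, then $n_-(DA)\le n_-(A)+r$.*

Algorithm 1 attains this bound whenever Theorem 3 leaves room for it.

**Algorithm 1: Gains for Problem 2**

*Input:* the pattern $(\bar A,\bar B)$, a symmetric realization $(A,B)$, a budget $r$, and $\varepsilon>0$.

1. Set $D_{vv}=1$ at every reachable vertex.
2. In each unreachable component, find a chain as in Theorem 1.
3. Mark each one-vertex step for which $\det A[X_j]\det A[X_{j-1}]>0$.
4. Select any $r$ marked steps, or all of them if there are fewer than $r$.
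5. Put $\delta_j=-1$ at the selected steps and $\delta_j=1$ elsewhere. Define $D$ on each unreachable component by (4), and return $D$.

**Theorem 4.** *For almost every symmetric realization $(A,B)$ of $(\bar A,\bar B)$ and every $r\ge0$,*
$$s_r(A,B)=\min\{\,s(A,B)+r,\ \text{nr-dim}(\bar A,\bar B)\,\}.\tag{5}$$
*For these realizations, Algorithm 1 attains (5) for all sufficiently small $\varepsilon$. Furthermore, the maximum of $s_r(A,B)$ over all symmetric realizations is*
$$\min\{\,\text{m-dim}(\bar A,\bar B)+r,\ \text{nr-dim}(\bar A,\bar B)\,\}.\tag{6}$$

By (6), the difference $\text{nr-dim}-\text{m-dim}$ is the least number of reversed nodes with which a reciprocal network can match the best nonreciprocal one.

**Remark 2.** As noted in [1], stabilizability is not a generic property. By (5), the best dimension attainable with unrestricted node gains *is* generic. Moreover, for almost every symmetric choice of weights, tuning the $n$ gains achieves the same dimension as redesigning every link in both directions.

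### B. Computational Complexity

Recovery by adding a limited number of actuators is NP-hard [1]. Recovery by sign reversal needs no search over subsets of nodes, since any marked steps will do. It remains to find the chains.

**Theorem 5.** *The value $\text{nr-dim}(\bar A,\bar B)$ can be computed deterministically in $O(n^2(n+m))$ time. The chains in Algorithm 1 can be computed from the pattern alone in deterministic polynomial time.*

The admissible range of $\varepsilon$ depends on the weights, and we do not bound it here.

## VI. Illustrative Examples

### A. Maximum Dimension Without Reciprocity

Consider a triangle with a pendant edge at each vertex, without inputs or self-loops. Here $K=\{0,2,3,4,6\}$, so $\text{nr-dim}=4$. If the three extra vertices instead form one pendant path, then $K=\{0,2,3,4,5,6\}$ and $\text{nr-dim}=5$. Both graphs have a perfect matching and an independent set of size three, so the bounds of [1, Theorem 2] give $\text{m-dim}=3$ for both. They also share $t$ and $g$, and the difference comes from $\lambda$.

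More generally, a triangle with a pendant path and an even number $n$ of vertices in total has $\text{m-dim}=n/2$ and $\text{nr-dim}=n-1$. Reciprocity can therefore cost almost half of the stabilizable dimensions.

Theorem 2 requires an undirected pattern. A directed triangle has only one nonempty coverable set, but its adjacency matrix has two stable eigenvalues.

### B. Recovery by Sign Reversal

The eleven-state example of [1] has $\rho=3$, $\text{m-dim}=7$, and two unreachable components. One is the path $x_6,x_3,x_7$ with a self-loop at $x_6$. The other is a star with center $x_{10}$, leaves $x_8,x_9,x_{11}$, and a self-loop at $x_9$. Both have $\kappa=3$, so $\text{nr-dim}=9$.

For the order $x_6,x_3,x_7$, the pivots are
$$a_{66},\qquad -a_{36}^2/a_{66},\qquad a_{66}a_{37}^2/a_{36}^2 .$$
The order $x_9,x_{10},x_8$ gives analogous expressions. If both self-loops have negative weight, Algorithm 1 marks $x_3$ and $x_{10}$. For almost all such weights, reversing one of these nodes gives dimension 8, and reversing both gives 9.

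The exceptional set in Theorem 4 cannot be removed. Let $A$ be the $3\times3$ matrix with diagonal entries $-1$ and all other entries $1$. Its graph has $\kappa=3$. However, all $2\times2$ principal minors of $DA$ vanish, so $DA$ is never Hurwitz.

## VII. Conclusion

We determined the maximum stabilizable dimension of an undirected network whose links may have different weights in their two directions. It is a matching term plus a count of cycle-cover sizes, and it can be computed in polynomial time. Almost every reciprocal network reaches this value through node gains, at the rate of one reversed node per dimension. Our gains use widely separated time scales, and it remains open what can be achieved when their ratios are bounded.

## Appendix

Let $\mathbf A$ be the symmetric matrix with one indeterminate for each edge and self-loop of $G$, and zeros elsewhere. Its rank and inverses are taken over the field of real rational functions. Call $X$ *flexible* if $X$ is coverable and $X-v$ is coverable for some $v\in X$. Lemmas 4–8 prepare the proof of Theorem 1.

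**Lemma 4.**

*(a) $X$ is coverable if and only if $\det\mathbf A[X]\ne0$.*

*(b) If there is an injection $\varphi:S\to V$ with $\varphi(v)\in N(v)$, then the rows of $\mathbf A$ indexed by $S$ are independent. Moreover, $t=\operatorname{rank}\mathbf A=\max K(G)$, and every set of independent rows lies in a coverable set of size $t$.*

*(c) A coverable set of size less than $t$ extends to a coverable set by adding one or two vertices.*

*(d) A coverable set is flexible if it has odd size or contains a vertex with a self-loop.*

*Proof.* (a) A nonzero term of the determinant is a cover. Conversely, split the even cycles of a cover into disjoint edges. Give weight 1 to the resulting self-loops, edges and odd cycles, and weight 0 to everything else. The matrix obtained is block diagonal, with block determinants $1$, $-1$ and $2$, respectively.

(b) The arcs $v\to\varphi(v)$ form disjoint cycles and paths, and each path ends outside $S$. Delete the last vertex of each path that has an odd number of vertices. What remains is a coverable set containing $S$, so (a) gives independence. It also gives $t\le\max K(G)\le\operatorname{rank}\mathbf A\le t$. Finally, independent rows extend to a row basis, and a row basis of a symmetric matrix indexes a nonsingular principal submatrix.

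(c) If $X$ is such a set, the symmetric matrix $\mathbf A/\mathbf A[X]$ is nonzero. It therefore has a nonzero diagonal entry or a nonsingular $2\times2$ principal submatrix. Apply (a).

(d) If a cover has an odd cycle, delete one vertex of that cycle and cover the rest of it by edges. Otherwise the set has even size and a perfect matching. In that case, delete the partner of the looped vertex and use the self-loop. ∎

Let $W$ be coverable, with cover $\pi$. As in the Dulmage–Mendelsohn theory [14], call $S\subseteq W$ *tight in $W$* if $|N(S)\cap W|=|S|$. This is equivalent to $N(S)\cap W=\pi(S)$, so intersections of tight sets are tight.

Put $H=\mathbf A[W]^{-1}$. The *inverse graph* $G^*$ of $W$ has vertex set $W$ and neighborhoods $N^*(u)=\{v:H_{uv}\neq0\}$. Jacobi's identity for complementary minors gives, for $Z\subseteq W$,
$$W\setminus Z\text{ is coverable}\iff\det H[Z]\ne0,\tag{7}$$
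and in that case $\mathbf A[W\setminus Z]^{-1}=H/H[Z]$.

**Lemma 5.** *Let $W$ be coverable and let $u,v\in W$.*

*(a) $v\in N^*(u)$ if and only if $G[W]$ has a path from $u$ to $v$ whose complement in $W$ is coverable. If $u=v$, the path is a single vertex.*

*(b) $N^*(u)$ is a nonempty tight set. It is contained in every tight set $S$ with $u\in N(S)$.*

*Proof.* Call a bijection $\varphi:W-v\to W-u$ *admissible* if $\varphi(w)\in N(w)$ for all $w$. If $H_{uv}\neq0$, a nonzero term of the corresponding cofactor gives an admissible bijection. Given an admissible bijection, iterating it from $u$ traces a path to $v$, and the bijection covers the remaining vertices. Given such a path, put weight 1 on its edges, nonsingular weights on its complement, and zeros elsewhere. The cofactor is then, up to sign, the determinant on the complement, so $H_{uv}\ne0$. The three conditions are therefore equivalent, which proves (a).

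Suppose that $S$ is tight, $u\in N(S)$ and $v\notin S$. An admissible bijection would map $S$ into $(N(S)\cap W)-u$, which is too small. Hence $N^*(u)\subseteq S$.

Now draw an arc $w\to w'$ on $W$ whenever $\pi(w')\in N(w)$. Let $S$ be the set reachable from $v_0=\pi^{-1}(u)$, including $v_0$. Then $N(S)\cap W=\pi(S)\ni u$, so $S$ is tight and contains $N^*(u)$. For $v\in S$, take a simple path $v_0\to\dots\to v_k=v$. Modify $\pi$ on $W-v$ by sending $v_i$ to $\pi(v_{i+1})$ for $i<k$. The result is admissible, so $v\in N^*(u)$. Thus $N^*(u)=S$. ∎

In Lemmas 6–8, $G$ is connected, $C$ is the vertex set of a shortest odd cycle, and $C\ne V$. Extend the cycle to a spanning subgraph $T$ by attaching disjoint trees rooted at its vertices. A *leaf* is a vertex outside $C$ with no child in $T$. Any set containing all non-leaves contains $C$ and induces a connected graph.

**Lemma 6.** *Every nonempty set $S$ of non-leaves satisfies $|N(S)|>|S|$, and its rows in $\mathbf A$ are independent.*

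*Proof.* Orient the cycle. Let $\varphi$ send each vertex of $C$ to its successor, and each other non-leaf to one of its children. This map is injective. Hence the rows are independent by Lemma 4(b), and $|N(S)|\ge|S|$.

Suppose that equality holds, so that $N(S)=\varphi(S)$. If $v\in S\setminus C$, its parent equals $\varphi(w)$ for some $w\in S$, and $w$ is closer to $C$ in $T$ than $v$ is. Thus $S$ meets $C$. If $v\in S\cap C$, its predecessor lies in $\varphi(S)$, so its second predecessor lies in $S$. Since $|C|$ is odd, $C\subseteq S$. But some vertex of $C$ has a child, and that child belongs to $N(S)$ and not to the range of $\varphi$. This is a contradiction. ∎

**Lemma 7.** *Let $k$ be the largest even or the largest odd element of $K(G)$. Some coverable set of size $k$ contains all non-leaves.*

*Proof.* Choose a coverable set $X$ of size $k$ with as many non-leaves as possible, and suppose that it misses a non-leaf $x$. We obtain a contradiction by finding a leaf $y\in X$ such that $X+x-y$ is coverable.

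*Case 1: row $x$ of $\mathbf A$ is a linear combination of the rows in $X$.* By Lemma 6, some leaf $y\in X$ has a nonzero coefficient in this combination. The rows in $X+x-y$ are then obtained from those in $X$ by a nonsingular matrix $R$. By symmetry, $\mathbf A[X+x-y]=R\,\mathbf A[X]R^\top$, which is nonsingular.

*Case 2: the rows in $X+x$ are independent.* By Lemma 4(b), $X+x$ lies in a coverable set $W$ of size $t$. Let $G^*$ be its inverse graph, and put $Y=W\setminus X$. Since $k<t$ and $k$ is the largest size of its parity, $|Y|$ is odd. By (7), $\det H[Y]\ne0$, so $G^*[Y]$ contains an odd cycle.

Let $Z$ be the vertex set of any shortest odd cycle of $G^*$. This cycle is either a self-loop, or has no chords and no self-loops. Accordingly, $\det H[Z]$ is a nonzero diagonal entry or twice the product of the entries along the cycle. By (7), $W\setminus Z$ is coverable, and the maximality of $k$ gives $|Z|\ge|Y|$. It follows that $Y$ is the vertex set of a shortest odd cycle of $G^*$, and that the complement in $W$ of every such cycle is a coverable set of size $k$.

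Define
$$S=\bigcap_{u\in N^*(x)}N^*(u)=\{y\in W:N^*(x)\subseteq N^*(y)\}.$$
This set contains $x$ and is tight in $W$ by Lemma 5(b). For $y\in S$, replacing $x$ by $y$ in the cycle on $Y$ gives a closed walk of length $|Y|$ in $G^*$. This includes the case $|Y|=1$, because then $x\in N^*(x)\subseteq N^*(y)$, whence $y\in N^*(x)\subseteq N^*(y)$. A shortest odd closed walk has no repeated vertex. Therefore, for every $y\in S$, we have $y\in X+x$, and $X+x-y$ is coverable.

If some $y\in S$ had a neighbor $z\notin W$, adding the edge $yz$ to a cover of $X+x-y$ would give a coverable set of size $k+2$. Hence $N(S)\subseteq W$, and so $|N(S)|=|S|$. By Lemma 6, $S$ contains a leaf $y$. Since $y\neq x$, it lies in $X$, as required. ∎

**Lemma 8.** *If $V$ is flexible, there is a vertex outside $C$ whose deletion leaves a connected graph with a flexible vertex set.*

*Proof.* Lemma 7 with $k=|V|-1$ gives a leaf $y$ such that $W=V-y$ is coverable. If $W$ is flexible, we are done. Assume that it is not.

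By Lemma 4(d), $|W|$ is even, so $W\ne C$. By the same lemma, $C$ is not a self-loop, so $G$ has no self-loops. The inverse graph $G^*$ of $W$ has none either, by (7). Moreover, $G^*$ is connected and not bipartite, because $G[W]$ has these properties and inversion preserves both block diagonal form and bipartite block form.

Delete $y$ from its cycle in a cover of $V$. This leaves a path between neighbors $p,q$ of $y$ whose complement in $W$ is coverable. By Lemma 5(a), $H_{pq}\ne0$. In particular, $p\neq q$.

*Step 1: some minimal nonempty tight set $S$ avoids $p$ and $q$ and lies in $N^*(p)$ or in $N^*(q)$.* Suppose not. Since $p\notin N^*(p)$, every nonempty tight subset of $N^*(p)$ then contains $q$. Likewise, every nonempty tight subset of $N^*(q)$ contains $p$. The tight set $N^*(p)\cap N^*(q)$ does not contain $q$, so it is empty.

If $u\in N^*(p)$ and $w\in N^*(u)$, the tight set $N^*(p)\cap N^*(w)$ contains $u$, and hence contains $q$. Thus $w\in N^*(q)$. The same holds with $p$ and $q$ exchanged. Consequently, $N^*(p)\cup N^*(q)$ is a nonempty union of bipartite components of $G^*$, which is a contradiction.

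Without loss of generality, $S\subseteq N^*(p)$. By Lemma 6 applied to $G[W]$ and $T-y$, the set $S$ contains a leaf $y'$ of $T-y$. Then $G[W-y']$ is connected and contains $C$ and $p$. Since $y$ is adjacent to $p$, the graph $G-y'$ is connected. We show that $V-y'$ is flexible.

*Step 2: $V-y'$ is coverable.* By Lemma 5(a), $G[W]$ has a path from $y'$ to $p$ with coverable complement. It has an even number of vertices, since otherwise $W-p$ would be coverable. Removing $y'$ from one end and appending $y$ at the other gives a path that can be covered by edges.

*Step 3: $V-y'-z$ is coverable for some $z$.* Take $z\in N(S)\cap W$. By Lemma 5(b) and the minimality of $S$, we have $N^*(z)=S$. Therefore
$$\beta:=H_{zy'}\neq0,\qquad H_{zp}=H_{zq}=0 .$$
Since $H$ has zero diagonal and $H_{pq}\ne0$, the vertex $z$ differs from $y'$, $p$ and $q$. For $Z=\{y',z\}$ we have $\det H[Z]=-\beta^2\ne0$. So $W\setminus Z$ is coverable, and the $(p,q)$ entry of $\mathbf A[W\setminus Z]^{-1}$ is
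$$H_{pq}-\frac{H_{py'}H_{zq}+H_{pz}H_{y'q}}{\beta}=H_{pq}\ne0 .$$
By Lemma 5(a), $G[W\setminus Z]$ has a path from $p$ to $q$ with coverable complement. Closing it into a cycle through $y$ gives a cover of $V-y'-z$. ∎

*Proof of Theorem 1.* If $G$ is bipartite, no odd set is coverable. Applying Lemma 4(c) repeatedly, starting from $\emptyset$, gives a chain with sizes $0,2,\dots,t$.

Otherwise, let $C$ be the vertex set of a shortest odd cycle, and put $h=\min\{\lambda+1,t\}$. We first find a flexible set $U\supseteq C$ of size $h$ such that $G[U]$ is connected. If $V=C$, take $U=C$. If not, Lemma 7 gives a coverable set $X$ of size $\lambda$ containing all non-leaves. When $\lambda=t$, take $U=X$, which is flexible by Lemma 4(d). When $\lambda<t$, extend $X$ by Lemma 4(c) and call the result $U$. The extension adds just one vertex, because $\lambda+2\notin K(G)$, so $U$ is flexible.

Apply Lemma 8 repeatedly, starting with $G[U]$, until only $C$ remains. This gives nested coverable sets of sizes $h,h-1,\dots,g$. Nested matchings inside $C$ give sizes $g-1,g-3,\dots,0$. Above $U$ no odd size occurs, so Lemma 4(c) continues the chain in steps of two up to $t$.

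The chain contains every even size up to $t$ and every odd size from $g$ to $\lambda$. No other size belongs to $K(G)$, because a cover of an odd set contains an odd cycle. Counting the sizes gives (2). ∎

*Proof of Lemma 1.* Let $\nu=|V|$ and $d=a+b$, so that $d\le\operatorname{rank}M\le t$. If $a=b$, then $d\in K(G)$ by Theorem 1, and we are done. Assume $a\ne b$.

Principal minors on sets that are not coverable vanish. Hence
$$\det(zI-M)=\sum_{k\in K(G)}c_kz^{\nu-k}=e(z)f(z),$$
where $e$ and $f$ are real and monic, $e$ collects the roots on the imaginary axis, and $\deg f=d$. The polynomial $e$ is even or odd. Let $f_1$ be the sum of the terms of $f$ whose degree has parity opposite to $d$. Then $f_1\ne0$, since otherwise the roots of $f$ would be symmetric about the origin. Furthermore,
$$e(z)f_1(z)=\sum_{k\in K(G),\ k\text{ odd}}c_kz^{\nu-k}.$$
Thus $G$ is not bipartite, $\deg f_1\le d-g$, and $f_1$ has at most $\lambda-g+1$ distinct roots.

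For real $\omega$, consider $F(\omega)=\mathrm i^{-d}f(\mathrm i\omega)\neq0$. A continuous argument of $F$ tends to multiples of $\pi$ as $\omega\to\pm\infty$, and its total change is $\pi(a-b)$. So $F$ is real at no fewer than $|a-b|-1$ distinct points. At each of them, $f_1(\mathrm i\omega)=0$. Therefore
$$|a-b|\le1+\min\{d-g,\ \lambda-g+1\}.\tag{8}$$

If $d$ is even, then $d\in K(G)$. If $d$ is odd, the number of nonzero eigenvalues is odd and at least $d$. This number is the largest $k$ with $c_k\neq0$, so it belongs to $K(G)$. Hence $g\le d\le\lambda$, and again $d\in K(G)$. By (3), inequality (8) is the claimed bound. ∎

*Proof of Lemma 2.* The first claim follows from Lemma 4(a). If $|Y_j|=2$, then $|X_{j-1}|+1\notin K(G)$. The diagonal entries $\det A[X_{j-1}+v]/\det A[X_{j-1}]$ of $P_j$ therefore vanish. Being nonsingular and symmetric, $P_j$ has one eigenvalue of each sign.

Fix $j$. In the matrix $\varepsilon^jzI-DA$, divide row $v$ by $D_{vv}$ if $v\in X_j$, and by $\varepsilon^j$ otherwise. As $\varepsilon\to0$, the determinant of the resulting matrix converges coefficientwise to
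$$z^{|V|-|X_j|}\,\det(-A[X_{j-1}])\,\det(\delta_jzI-P_j).$$
By Hurwitz's theorem on zeros, $DA$ has $|Y_j|$ eigenvalues of the form $\varepsilon^j(\mu+o(1))$, where $\mu$ runs through the real, nonzero eigenvalues of $\delta_jP_j$. For small $\varepsilon$, the groups belonging to different $j$ are disjoint. Together they account for $t$ eigenvalues, and the others are zero because $\operatorname{rank}DA\le t$. This proves the first formula. The same argument applied to $A[X_\ell]$ and $D[X_\ell]$ proves the second. ∎

*Proof of Theorem 2.* Necessity is Lemma 1. For sufficiency, let $d=a+b=|X_\ell|$. Up to $X_\ell$, the chain has $\sigma(d)$ one-vertex steps and $w=(d-\sigma(d))/2$ two-vertex steps. The hypothesis gives $a,b\ge w$. Take a regular $A$, and choose the signs so that exactly $a-w$ of the scalar pivots $\delta_jP_j$ with $j\le\ell$ are negative. By Lemma 2, the matrix $(DA)[X_\ell]$, padded with zeros, has the required inertia for small $\varepsilon$.

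Finally, every admissible pair satisfies $2a\le t+\sigma(t)=2\kappa$, and the pair $(\kappa,t-\kappa)$ is admissible. ∎

*Proof of Theorem 3.* The matrix $A_{22}$ is block diagonal over the components $G_i$. By Theorem 2, the maximum of $n_-(A_{22})$ is $\sum_i\kappa(G_i)$. The claim follows from (1) and its equality case. ∎

*Proof of Lemma 3.* Put $M=DA$ and $J=D^{-1}$, so that $JM=A=M^\top J$. The spectral projection $\Pi$ onto the stable subspace of $M$ is a real polynomial in $M$. Hence $J\Pi=\Pi^\top J$, and the range and kernel of $\Pi$ are $J$-orthogonal. In particular, $J$ is nondegenerate on the stable subspace.

Let the columns of $Q$ be a basis of that subspace, and write $MQ=QM_0$ with $M_0$ Hurwitz. Set $J_0=Q^\top JQ$ and $A_0=Q^\top AQ=J_0M_0$. For $\theta\in[0,1]$, the symmetric matrix
$$(1-\theta)A_0-\theta J_0=J_0\big((1-\theta)M_0-\theta I\big)$$
is nonsingular. So $A_0$ and $-J_0$ have the same inertia, and
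$$n_-(A)\ge n_-(A_0)=n_+(J_0)=n_-(M)-n_-(J_0)\ge n_-(M)-r.\qquad∎$$

*Proof of Theorem 4.* For every symmetric realization and every $D$ allowed in Problem 2, inequality (1), Lemma 3 and the definition of $\text{nr-dim}$ give
$$s(DA,DB)\le\min\{\rho+n_-(A_{22})+r,\ \text{nr-dim}(\bar A,\bar B)\}.\tag{9}$$
Almost every symmetric realization has $s(A_{11},B_1)=\rho$ and is regular on each unreachable component. Fix such a realization. The right-hand side of (9) is then the right-hand side of (5).

If all signs in (4) are positive, $DA$ is similar to $D^{1/2}AD^{1/2}$, so each component keeps its inertia. By Lemma 2, $n_-(A_{22})$ is the number of steps, over all components, whose pivot is not a positive scalar. The number of marked steps is therefore
$$\sum_i\kappa(G_i)-n_-(A_{22})=\text{nr-dim}(\bar A,\bar B)-s(A,B).$$
By Lemma 2 again, for small $\varepsilon$ each selected step adds one stable eigenvalue, and it uses one negative gain. The reachable part is unchanged. Hence Algorithm 1 attains (9), which proves (5).

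The symmetric realizations that maximize $n_-(A_{22})$ form a nonempty open set, so (5) and equality in (1) hold for one of them. By (1), this realization has $s(A,B)=\text{m-dim}(\bar A,\bar B)$. It also maximizes the right-hand side of (9), which proves (6). ∎

*Proof of Theorem 5.* The components, the term ranks and the shortest odd cycles are found by breadth-first search and bipartite matching within the stated time. By (2), it remains to compute $\lambda$ in each nonbipartite component. This is a bipartite matching problem with a parity constraint, a type of problem solved in [15]. We give the argument for our case.

Fix $L\subseteq V$. Form a bipartite multigraph on two copies of $V$, with an edge $u^+v^-$ of cost 0 whenever $v\in N(u)$, and an extra edge $v^+v^-$ of cost 1 for each $v\in L$. Its perfect matchings of cost $w$ correspond to covers of sets of size $|V|-w$ that contain $V\setminus L$.

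Find a perfect matching of minimum cost. Switching along any alternating cycle changes its cost by a nonnegative amount. Hence a cheapest perfect matching of the opposite parity, if there is one, is obtained by switching along a single cycle of least odd cost. The residual digraph has no negative cycles, so each closed walk of odd cost contains a cycle whose cost is odd and no larger. A cheapest such walk is found by the Floyd–Warshall algorithm on pairs consisting of a vertex and a parity. The total time is $O(|V|^3)$. Taking $L=V$ gives $\lambda$.

To construct the chain, follow the proof of Theorem 1. When $V\ne C$, take $L$ to be the set of leaves of $T$. By Lemma 7, the procedure above returns a coverable set of size $\lambda$ containing all non-leaves. Each use of Lemma 4(c) or Lemma 8 is carried out by trying all choices of one or two vertices, testing coverability by bipartite matching and connectivity by search. There are at most $|V|$ such uses. ∎
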